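# Optimal Selection of Pairwise Constraints in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels fused from a crowd can be improved by asking an expert whether two data belong to the same class. Under a limited budget, the pairs have so far been chosen heuristically. This work solves the selection problem over all adaptive strategies, for any number of classes, any crowd posteriors and any budget, under two criteria: queries versus confirmed labels, and cannot-link answers versus misclassified labels. In both cases it is exactly optimal to compare each datum with class representatives in decreasing posterior order, and to give up at a computable depth. The proof rests on an inequality that bounds, by the number of cannot-links, what any strategy reveals about the individual labels. When misclassifications are traded against all queries, the same kind of rule is within a factor $\min\{2,(1+\alpha)/(1-\alpha)\}$ of optimal, where $\alpha$ is the largest posterior probability. The factor two is sharp: as the crowd becomes accurate, one pairwise constraint becomes worth two ground-truth labels.

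## 1 Introduction

Aggregating the responses of a crowd yields a posterior distribution for the label of each datum. The remaining uncertainty can be reduced with the help of an expert, who often finds it easier to compare two data than to name a class. Each comparison returns a must-link or a cannot-link constraint.

Traganitis and Giannakis [1] incorporated such constraints in Bayesian crowdsourcing. Guided by upper bounds on the error of their algorithm, they proposed linking uncertain data to certain ones, and they left active selection to future work. They regarded pairwise constraints as weaker than labels, yet found binary datasets on which constraints performed better. This raises two questions: which constraints should be queried, and how much is one worth?

A comparison between two uncertain data informs on both, and its value grows when either is identified later. Such comparisons also turn the posterior into a weighted graph-coloring distribution, on a graph that depends on earlier answers. A proof of optimality has to account for every strategy of this kind.

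The contributions of this work are: (i) an inequality limiting what any adaptive strategy reveals about the individual labels, in Thm. 1; (ii) an exactly optimal selection rule at every budget, under two criteria, in Thm. 2; (iii) a comparison of constraints with labels, in Thms. 3 and 4; and (iv) asymptotic optimality when the annotators' confusion matrices are unknown, in Thm. 5.

**Notation:** $\Pr$ and $\mathbb E$ denote probability and expectation, and $\mathbb 1(\cdot)$ is the indicator function. For pmfs $P$ and $Q$, the total variation distance is $\mathrm{TV}(P,Q)=1-\sum_\tau\min\{P(\tau),Q(\tau)\}$, and $\mathrm{KL}(P\|Q)$ is the Kullback–Leibler divergence.

## 2 Problem formulation and preliminaries

There are $N$ data with labels $y_n\in\{1,\ldots,K\}$, $K\ge2$, drawn i.i.d. from $\boldsymbol\pi$. Annotator $m\in\{1,\ldots,M\}$ responds to each datum with probability $\mu_m$, and then reports class $k'$ for true class $k$ with probability $\gamma^{(m)}_{k,k'}$. Responses are independent given the labels. They are collected in $\check{\mathbf Y}$, and the confusion matrices in $\boldsymbol\Gamma$. Given $\check{\mathbf Y}$, the labels are independent, with

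$$p_{n,k}:=\Pr(y_n=k\mid\check{\mathbf Y})\propto\pi_k\prod_{m\text{ responding to }n}\gamma^{(m)}_{k,\check y_n^{(m)}}.\tag{1}$$

Except in Sec. 4.4, we condition on $\check{\mathbf Y}$ and use only this independence. The pmfs $p_n$ are then known and arbitrary.

One verified example of each class, called an *anchor*, is available in addition to the $N$ data. A *query* presents two data or anchors to an expert. The answer is a must-link if their labels agree, and a cannot-link otherwise.

A *strategy* queries distinct pairs adaptively, possibly using a random seed, and then stops and outputs estimates $\hat y_n$. There are finitely many deterministic strategies, so the seed may be taken finite-valued. The *transcript* $\tau$ consists of the seed and all answers. Our lower bounds also hold when no anchors are available, since a strategy may ignore them.

Let $N_{\rm ML}$ and $N_{\rm CL}$ count the two kinds of answers, and let $N_C=N_{\rm ML}+N_{\rm CL}$. Two losses are considered:

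- $N_E$ is the number of data with $\hat y_n\ne y_n$.
- $N_U$ is the number of unconfirmed data. A datum is *confirmed* if a chain of must-links joins it to an anchor. Its label is then correct even if the crowd model is wrong or the list of classes is incomplete.

### 2.1 Prior works

Model (1) is due to Dawid and Skene [2], with Bayesian treatments in [1,3]. Comparing a datum with one representative per class is a standard heuristic of constrained clustering [4–6]. In [5,6], representatives are tried in decreasing order of probability or similarity until a must-link occurs. This order is optimal for guessing a single variable [7], and hence among schemes that identify every datum through representatives [8]. These results do not compare with general strategies.

Most lower bounds for general strategies concern recovery of the entire partition. Worst-case labels are treated in [9,10], random partitions in [11], pairwise similarities as side information in [12], and noisy answers in [13]. Approximate recovery from non-adaptive queries is studied in [14], which also shows that a biased binary prior saves order $N/\log N$ pairwise queries. To our knowledge, no earlier work determines the optimal adaptive tradeoff between budget and loss when each datum has its own posterior.

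Three ideas below are borrowed. Examining two classes at a time is the Kempe-chain device of graph coloring. Merging groups of equal size comes from the majority problem [15], and is related to advantage distillation [16]. Growing a group until its log-odds cross a threshold is Wald's sequential test [17].

## 3 The information in pairwise constraints

Let $W_{n,k}$ be the law of the transcript when $y_n$ is set to $k$ and the other labels are drawn from their posteriors. Then $\mathrm{TV}(W_{n,k},W_{n,l})$ measures how well all the answers together separate classes $k$ and $l$ for datum $n$. It includes evidence passed along arbitrarily long chains of constraints.

**Theorem 1.** *Every strategy satisfies*

$$\mathbb E[N_{\rm CL}]\ \ge\ \sum_{n=1}^N\kappa_n,\qquad \kappa_n:=\sum_{k<l}\min\{p_{n,k},p_{n,l}\}\,\mathrm{TV}(W_{n,k},W_{n,l}).\tag{2}$$

All proofs are given in Appendix A. Although a cannot-link has two endpoints, (2) charges it only once. The bound has no error term, and it holds with equality for the strategies introduced next.

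## 4 Selecting constraints

Let $r_{n,d}$ be the posterior mass of datum $n$ outside its $d$ most probable classes, so that $r_{n,0}=1$ and $r_{n,K}=r_{n,K+1}=0$.

The *ranked test of depth* $d\in\{0,\ldots,K\}$ compares the datum with the anchors in decreasing posterior order. It stops at the first must-link or after $d$ queries. If no must-link occurs, it outputs the most probable remaining class. Its expected numbers of queries and of cannot-links are, respectively,

$$b_{n,d}=\sum_{t=0}^{d-1}r_{n,t},\qquad c_{n,d}=\sum_{t=1}^{d}r_{n,t}.$$

The datum is left unconfirmed with probability $r_{n,d}$, and is misclassified with probability $r_{n,d+1}$.

A *ranked strategy* applies a ranked test to each datum, with depths drawn independently in advance. It never compares two data with each other. Alg. 1 chooses the depths in $\mathcal O(NK\log K)$ operations, given a price $\lambda$ per unit of loss.

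> **Algorithm 1: Ranked selection of constraints**
>
> **Input:** Posteriors $\{p_n\}$, anchors, price $\lambda\ge0$.
>
> **Output:** Estimates $\{\hat y_n\}$ and the set of confirmed data.
>
> For $n=1,\ldots,N$:
> 1. Sort $p_n$ and compute $r_{n,d},b_{n,d},c_{n,d}$ for all $d$.
> 2. For the cost $N_C+\lambda N_U$, choose $d$ minimizing $b_{n,d}+\lambda r_{n,d}$. For the cost $N_{\rm CL}+\lambda N_E$, choose $d$ minimizing $c_{n,d}+\lambda r_{n,d+1}$.
> 3. Run the ranked test of depth $d$.

### 4.1 Performance analysis

The main result is that ranked strategies match every other strategy on all data simultaneously.

**Theorem 2.** *Fix any $N$, $K$ and posteriors $\{p_n\}$. For every strategy, the following hold.*

*(a) Some ranked strategy confirms each datum with the same probability, and increases neither $\mathbb E[N_{\rm ML}]$ nor $\mathbb E[N_{\rm CL}]$.*

*(b) Some ranked strategy misclassifies each datum with no larger probability, and does not increase $\mathbb E[N_{\rm CL}]$.*

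*Consequently, Alg. 1 minimizes the expectation of either of its costs over all strategies. Moreover, for every $\varepsilon\ge0$,*

$$\min_{\mathbb E[N_U]\le\varepsilon N}\mathbb E[N_C]=\max_{\lambda\ge0}\Big\{\sum_n\min_d\,(b_{n,d}+\lambda r_{n,d})-\lambda\varepsilon N\Big\},\tag{3}$$

$$\min_{\mathbb E[N_E]\le\varepsilon N}\mathbb E[N_{\rm CL}]=\max_{\lambda\ge0}\Big\{\sum_n\min_d\,(c_{n,d}+\lambda r_{n,d+1})-\lambda\varepsilon N\Big\}.\tag{4}$$

Since (a) and (b) hold per datum, data may be given different importance weights. Part (a) also allows different prices for the two answers. Criterion (4) describes an expert whose effort goes into rejecting proposed links.

**Remark 1.** A hard budget costs little. A ranked strategy with $\mathbb E[N_C]=B$ has $\mathrm{Var}(N_C)\le KB$, because its tests are independent and use at most $K$ queries each. Stopping it after $\lceil B\rceil$ queries therefore affects at most $\sqrt{KB}$ data in expectation.

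### 4.2 Constraints versus labels

The remaining combination charges for every query and counts misclassifications. Let $B(\varepsilon)$ be the minimum of $\mathbb E[N_C]$ subject to $\mathbb E[N_E]\le\varepsilon N$. Let $B_{\rm rk}(\varepsilon)$ be the same minimum over ranked strategies. It is given by the right-hand side of (4), with $b_{n,d}$ in place of $c_{n,d}$. Let $B_{\rm lab}(\varepsilon)$ be the corresponding minimum when each query instead reveals one true label.

Write $\delta_n:=r_{n,1}$ for the crowd's error probability on datum $n$, $\bar\delta$ for its average over $n$, and $\alpha:=\max_{n,k}p_{n,k}$.

**Theorem 3.** *For all $\varepsilon\ge0$ and $\eta\in(0,1]$,*

$$B(\varepsilon)\le B_{\rm rk}(\varepsilon)\le\min\Big\{2B(\varepsilon),\ \frac{1+\alpha}{1-\alpha}B(\varepsilon),\ B(\varepsilon)+N\Big\},\tag{5}$$

*where the middle term is omitted if $\alpha=1$. Moreover,*

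$$B(\varepsilon)\ge\tfrac12B_{\rm lab}(\varepsilon),\qquad B(\varepsilon+\eta\bar\delta)\le\tfrac12B_{\rm lab}(\varepsilon)+\frac{2KN\bar\delta}{\eta}+K^2.\tag{6}$$

For diffuse posteriors ($\alpha\to0$), (5) determines $B(\varepsilon)$ up to a factor $1+o(1)$, uniformly in $\varepsilon$.

For an accurate crowd, fix $K$ and take $\eta=\bar\delta^{1/2}\to0$ with $N\to\infty$. Then (6) shows that *one pairwise constraint is worth two labels*, up to $o(N)$ queries and a vanishing fraction of the crowd's errors. Since $B_{\rm rk}\ge B_{\rm lab}$, taking all $\delta_n$ equal and $\varepsilon=\bar\delta/2$ also shows that the factor 2 in (5) is sharp. By Thm. 2(b), any gain over ranked strategies comes from saving must-links.

### 4.3 Two classes

For $K=2$ this gain can be quantified further. Assume $\delta_n>0$ for all $n$, and define

$$\ell_n:=\ln\frac{1-\delta_n}{\delta_n},\qquad \ell_{\max}:=\max_n\ell_n,\qquad J:=\frac1N\sum_n(1-2\delta_n)\ell_n.$$

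**Theorem 4.** *Let $K=2$.*

*(a) For all $\varepsilon\in(0,1)$ and $L>0$,*

$$\frac{NJ}{\ln(1/\varepsilon)+\ell_{\max}}-1\ \le\ N-B(\varepsilon)\ \le\ \frac{NJ}{L\tanh(L/2)}+\varepsilon N(1+e^L).$$

*(b) Suppose that $\delta_n=\delta\le1/5$ for all $n$, and write $\ell_n=\ell$. For integers $g\ge1$, set*

$$\varepsilon_g:=\frac{1-2\delta}{e^{g\ell}-1},\qquad R_g:=1-\frac{1-2\delta}{g\tanh(g\ell/2)}.$$

*Let $R(\cdot)$ interpolate the points $(\varepsilon_g,R_g)$ linearly. Then $B(\varepsilon)\ge NR(\varepsilon)$ on $(0,\delta]$. Conversely, $B(\varepsilon)\le NR(\varepsilon)+1$ for all $\varepsilon\in[\delta^2,\delta]$, and for $\varepsilon=\varepsilon_4,\varepsilon_8,\varepsilon_{16},\ldots$*

For fixed $J>0$ and $\ell_{\max}$, take $L=\ln(1/\varepsilon)-2\ln\ln(1/\varepsilon)$ in (a). As $N\to\infty$ and then $\varepsilon\to0$, the optimal number of queries per datum is $1-(1+o(1))J/\ln(1/\varepsilon)$.

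In (b), $\varepsilon_1=\delta$ and $\varepsilon_2=\delta^2$. Between these two error rates, up to one query in total, a constraint is worth exactly

$$\frac{2(1-\delta)}{1+2\delta(1-\delta)}\tag{7}$$

labels. This exceeds one, in line with the binary experiments of [1], although the constraints there were drawn at random.

### 4.4 Unknown annotators

When $(\boldsymbol\pi,\boldsymbol\Gamma)$ are unknown, first confirm data $1,\ldots,N_0$ by comparing them with the anchors. From these data, compute the posterior means of $\boldsymbol\pi$ and of the rows of the confusion matrices under uniform Dirichlet priors. Insert the estimates in (1), and run Alg. 1 on the remaining data.

**Theorem 5.** *Fix either cost of Alg. 1. Let $G^*$ be its minimum expectation, averaged also over $\check{\mathbf Y}$, among strategies that know $(\boldsymbol\pi,\boldsymbol\Gamma)$. If $M\le N$ and $N_0=\lceil M^{1/3}N^{2/3}\rceil$, the procedure above has expected cost at most*

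$$G^*+3K(K+\lambda)M^{1/3}N^{2/3}.$$

For fixed $K$ and $\lambda$, the excess is $o(N)$ whenever $M=o(N)$. No assumption on annotator quality or initialization is needed. The bound is uniform in the parameters, so it also gives asymptotic Bayes optimality under any prior on them.

## 5 Numerical examples

The numbers in this section are evaluations of the formulas above.

Suppose that $K=12$ and that every sorted posterior is $(0.6,0.2,0.02,\ldots,0.02)$. For $2<\lambda<5.5$, the optimal depth in (3) is two. A budget of $1.4N$ queries then confirms 80% of the data, and no strategy confirms more in expectation. Pursuing each selected datum until a must-link occurs, as in [5,6], takes 2.5 queries per datum and confirms only 56%.

Next, let $K=2$, $N=1000$ and $\delta=0.1$. Reducing the error rate to 1% takes 900 labels. By Thm. 4(b), the optimal expected number of pairwise constraints is between 590 and 591.

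## 6 Conclusions

This paper determined the optimal adaptive selection of pairwise constraints at every budget, for queries against confirmed labels and for cannot-links against misclassifications. For total queries against misclassifications, it gave sharp results for diffuse posteriors, for accurate crowds and for two classes, and a factor-two approximation in general. The exact value of $B(\varepsilon)$ for general posteriors is not determined here. Noisy experts and dependent labels also remain open.

## Appendix A. Technical proofs

### A.1 Supporting lemmata

The first two lemmata concern $K=2$. Consider the graph of queries made so far, and call a connected component *free* if it contains no anchor.

Given the seed, a sequence of answers occurs exactly when the labels satisfy the corresponding constraints. Hence labels outside the free components are known, and each free component has two possible labelings, which are complementary. Distinct components remain independent, and each labeling has probability proportional to $\prod_n p_{n,y_n}$ over its component. Let $a_C\le1/2$ be the probability of the less likely labeling of a free component $C$.

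**Lemma 1.** *Inequality (2) holds for $K=2$.*

*Proof.* Data with $\delta_n=0$ contribute nothing to the right-hand side of (2), and are treated as anchors. For every other datum, let $P_{n,k}$ be its current posterior, and define

$$h_n:=\delta_n\min\Big\{\frac{P_{n,1}}{p_{n,1}},\frac{P_{n,2}}{p_{n,2}}\Big\},\qquad u_C:=\max_{n\in C}h_n,\qquad\Psi:=\sum_{C\text{ free}}u_C.$$

Since $\delta_n=\min\{p_{n,1},p_{n,2}\}$, we have $u_C\le a_C$. Initially $\Psi=\sum_n\delta_n$. At termination, Bayes' rule gives

$$\mathbb E[\Psi]\le\sum_n\mathbb E[h_n]=\sum_n\delta_n\big(1-\mathrm{TV}(W_{n,1},W_{n,2})\big).$$

It therefore suffices to show that, given the past, the expected decrease of $\Psi$ at a query is at most the probability of a cannot-link.

A query whose answer is already known leaves $\Psi$ unchanged. A query joining a free component $A$ to a non-free one decreases $\Psi$ by $u_A\le a_A$. One of the two labelings of $A$ produces a cannot-link, so that answer has probability at least $a_A$.

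Now let the query join free components $A$ and $A'$. Fix an answer $o$ and a datum $n\in A$. Given $y_n$, exactly one labeling of $A'$ produces $o$. Thus $\Pr(y_n=k,\,o)\ge a_{A'}P_{n,k}$ for both $k$.

Let a superscript $o$ denote values after the answer. Then $\Pr(o)h_n^o\ge a_{A'}h_n$. The same argument applies to $A'$, so

$$\Pr(o)\,u^o_{A\cup A'}\ge\max\{a_{A'}u_A,\ a_Au_{A'}\}\ge\tfrac12(a_{A'}u_A+a_Au_{A'}).$$

Summing over the two answers, the expected decrease of $\Psi$ is at most

$$(1-a_{A'})u_A+(1-a_A)u_{A'}\le a_A(1-a_{A'})+a_{A'}(1-a_A)=:w.$$

The two answers have probabilities $w$ and $1-w$ in some order, and $w\le1/2$. A cannot-link therefore has probability at least $w$. ∎

**Lemma 2.** *Let $K=2$ and $\delta_n>0$ for all $n$. At termination, let $F$ be the number of free components, and let $L_C:=\ln((1-a_C)/a_C)$. Then*

$$N_C\ge N-F,\qquad \mathbb E[N_E\mid\tau]\ge\sum_{C\text{ free}}|C|\,a_C,\qquad \mathbb E\sum_{C\text{ free}}L_C\tanh(L_C/2)\le NJ.$$

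*The second relation is an equality for maximum a posteriori estimates. The third is an equality if no anchor is queried.*

*Proof.* A query reduces the number of free components by at most one. The smallest error probability for a datum in $C$ is $a_C$. This gives the first two claims.

Let $\sigma_n:=\ln(p_{n,y_n}/p_{n,3-y_n})$, whose mean is $(1-2\delta_n)\ell_n$. At any time, $\sum_{n\in C}\sigma_n$ equals $L_C$ on the more likely labeling of $C$, and $-L_C$ on the other. Its conditional mean is therefore $L_C(1-2a_C)=L_C\tanh(L_C/2)$.

By the tower property, joining two free components preserves the expected sum of these means. Joining a free component to a non-free one removes a nonnegative term. The initial sum is $NJ$. ∎

The last lemma concerns a single datum, with $K$ arbitrary. Drop the index $n$, and order the classes so that $p_1\ge\cdots\ge p_K$. For a set $U$ of classes, put

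$$p(U):=\sum_{k\in U}p_k,\qquad\Phi(U):=\sum_{i<j;\ i,j\in U}p_j.$$

For $V_d:=\{d+1,\ldots,K\}$ we have $p(V_d)=r_d$ and $\Phi(V_d)=c_K-c_d$. In particular, $c_K=\sum_{i<j}p_j$.

**Lemma 3.** *Let $s\in\{0,1\}$ and $z\in[0,1]^K$, with $z_1=0$ if $s=1$. There is a random depth $D\in\{s,\ldots,K\}$ such that*

$$\mathbb E[r_D]=\sum_kp_kz_k,\qquad \mathbb E[c_D]\le c_K-\sum_{i<j}p_j\min\{z_i,z_j\}.$$

*Proof.* We first show that, for every real $\lambda$, the maximum of $\Phi(U)-\lambda p(U)$ over $U\subseteq V_s$ is attained at some $V_d$ with $d\ge s$. For $U=\{k_1<\cdots<k_v\}$,

$$\Phi(U)-\lambda p(U)=\sum_{t=1}^v(t-1-\lambda)p_{k_t}.$$

If no coefficient is positive, then $V_K=\emptyset$ does at least as well. Otherwise, let $t_0$ be the first index with a positive coefficient, and set $d:=k_{t_0}-t_0\ge s$.

For $t<t_0$ we have $k_t\le d+t$, and for $t\ge t_0$ we have $k_t\ge d+t$. Replacing every $k_t$ by $d+t$ thus decreases no term. Appending the classes $d+v+1,\ldots,K$ adds nonnegative terms and produces $V_d$.

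Let $\varphi$ be the least concave majorant on $[0,r_s]$ of the points $(r_d,\Phi(V_d))$, $d\ge s$. We have shown that every line above these points also lies above $(p(U),\Phi(U))$. Hence $\Phi(U)\le\varphi(p(U))$ for all $U\subseteq V_s$.

Apply this to $U_\theta:=\{k:z_k>\theta\}$. Jensen's inequality gives

$$\sum_{i<j}p_j\min\{z_i,z_j\}=\int_0^1\Phi(U_\theta)\,d\theta\le\varphi\Big(\sum_kp_kz_k\Big).$$

The point on the graph of $\varphi$ at $\sum_kp_kz_k$ is a convex combination of the points $(r_d,c_K-c_d)$. Its weights define the law of $D$. ∎

### A.2 Proof of Theorem 1

Fix classes $k<l$, and let $N^{kl}$ count the queries whose two endpoints have labels $k$ and $l$. Then $N_{\rm CL}=\sum_{k<l}N^{kl}$. Define $Z_n=*$ if $y_n\in\{k,l\}$, and $Z_n=y_n$ otherwise.

Given $Z=(Z_1,\ldots,Z_N)$, the starred labels are independent, with probabilities proportional to $(p_{n,k},p_{n,l})$. Any query with an endpoint whose label is outside $\{k,l\}$ has an answer determined by $Z$. The strategy therefore acts as a two-class strategy on the starred data, with $N^{kl}$ cannot-links. Given $Z$, its transcript and the full transcript determine each other.

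Let $W^{Z_{-n}}_{n,k}$ be the law of $\tau$ given $(Z_{n'})_{n'\ne n}$, when $y_n$ is set to $k$. Lemma 1 yields

$$\mathbb E[N^{kl}\mid Z]\ge\sum_{n:\,Z_n=*}\frac{\min\{p_{n,k},p_{n,l}\}}{p_{n,k}+p_{n,l}}\,\mathrm{TV}\big(W^{Z_{-n}}_{n,k},W^{Z_{-n}}_{n,l}\big).$$

The event $Z_n=*$ has probability $p_{n,k}+p_{n,l}$ and is independent of $Z_{-n}$. Also, $W_{n,k}=\mathbb E[W^{Z_{-n}}_{n,k}]$, and likewise for $l$. Taking expectations and using the joint convexity of TV gives

$$\mathbb E[N^{kl}]\ge\sum_n\min\{p_{n,k},p_{n,l}\}\,\mathrm{TV}(W_{n,k},W_{n,l}).$$

Summing over $k<l$ proves (2). ∎

### A.3 Proof of Theorem 2

Fix a datum, drop its index, and sort its classes, so that $\kappa=\sum_{i<j}p_j\mathrm{TV}(W_i,W_j)$. For each part, we construct a random depth that attains the required loss with at most $\kappa$ expected cannot-links. Doing so for every datum and applying Thm. 1 gives the claims on $N_{\rm CL}$.

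*Part (a).* Let $z_k$ be the probability under $W_k$ that the datum is unconfirmed. The event that it is confirmed in class $i$ has probability $1-z_i$ under $W_i$, and zero under $W_j$ for $j\ne i$. Hence

$$\mathrm{TV}(W_i,W_j)\ge1-\min\{z_i,z_j\}.$$

Lemma 3 with $s=0$ gives a depth $D$ with the same confirmation probability and with $\mathbb E[c_D]\le\kappa$.

It remains to count must-links. A connected component of the must-link graph contains at most one anchor. If it contains one, it has at least as many edges as data. Thus every strategy has $N_{\rm ML}\ge N-N_U$, and ranked strategies attain equality.

*Part (b).* For a transcript $\tau$ and a level $\theta>0$, define

$$S(\tau,\theta):=\{k:W_k(\tau)>\theta\}.$$

Let $U(\tau,\theta)$ be $S(\tau,\theta)$ with its smallest index removed, and let it be empty if $S$ is empty. Let $\nu$ be counting measure in $\tau$ times Lebesgue measure in $\theta$. Then

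$$\nu(k\in S)=1,\qquad\nu(i,j\in S)=1-\mathrm{TV}(W_i,W_j).$$

Set $z_k:=\nu(k\in U)\in[0,1]$, and note that $z_1=0$. The removed class has the largest probability in $S$, so

$$\Pr(\hat y=y)=\int p_{\hat y(\tau)}\,\mathbb 1(\hat y(\tau)\in S)\,d\nu\le\int\big(p(S)-p(U)\big)\,d\nu=1-\sum_kp_kz_k.\tag{8}$$

Moreover, $\Phi(S)=\Phi(U)+p(U)$ and $\nu(i,j\in U)\le\min\{z_i,z_j\}$. Therefore

$$c_K-\kappa=\int\Phi(S)\,d\nu\le\sum_{i<j}p_j\min\{z_i,z_j\}+\sum_kp_kz_k.\tag{9}$$

Take $D\ge1$ from Lemma 3 with $s=1$, and use the test of depth $D-1$. Its error probability is $\mathbb E[r_D]=\sum_kp_kz_k$, which is at most $\Pr(\hat y\ne y)$ by (8). By (9), its expected number of cannot-links satisfies

$$\mathbb E[c_{D-1}]=\mathbb E[c_D]-\mathbb E[r_D]\le\kappa.$$

*Consequences.* By (a) and (b), all the minimizations can be restricted to ranked strategies. Their costs separate across data, which proves the optimality of Alg. 1. Each constrained problem is a finite linear program in the laws of the depths, and depth $K$ is feasible. Linear programming duality gives (3) and (4). ∎

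### A.4 Proof of Theorem 3

The bound $B\le B_{\rm rk}$ is immediate.

*The last two bounds in (5).* Apply Thm. 2(b) to a strategy attaining $B(\varepsilon)$. The resulting ranked strategy meets the error target, with $\mathbb E[N_{\rm CL}]\le B(\varepsilon)$ and $N_{\rm ML}\le N$. This gives the additive bound.

A test of depth $d$ has must-link probability $v=1-r_d$, and

$$\alpha c_d\ge\sum_{t\le d}p_tr_t=v-\frac{v^2}{2}-\frac12\sum_{t\le d}p_t^2\ge\frac{(1-\alpha)v}{2}.$$

Hence $b_d=c_d+v\le\frac{1+\alpha}{1-\alpha}c_d$, which gives the middle bound.

*The factor two.* Take any strategy, and fix $n$, the seed and all labels other than $y_n$. Queries not involving $n$ now have fixed answers, and each query involving $n$ tests whether $y_n$ equals some class.

As long as these tests fail, the strategy tries a fixed list of distinct classes, possibly with repetitions, and then makes a fixed guess. If the list has $d$ classes, the expected number of queries involving $n$ is at least $b_{n,d}$, and the error probability is at least $r_{n,d+1}$.

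Use the law of this $d$ as the law of the depth for datum $n$. Each query involves at most two data, so $B_{\rm rk}\le2B$.

*The bounds in (6).* Replacing each test of positive depth by one label query gives $B_{\rm lab}\le B_{\rm rk}\le2B$.

For the second bound, consider an optimal label-query strategy. Whether it ever queries $n$ does not depend on $y_n$, and neither does its guess when it does not query $n$. We may thus assume that it queries a random set chosen in advance, and keeps the crowd's most probable label elsewhere. Process that set as follows.

1. Identify each datum with $\delta_n>\eta$ using anchors. This takes at most $K-1\le K\delta_n/\eta$ queries.
2. Pair the other data that share the same crowd label. At most $K$ are left over, and identifying them takes at most $K^2$ queries.
3. Query each pair $(n,n')$. After a must-link, keep the crowd labels. After a cannot-link, identify both data using anchors.

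The pair queries number at most half the size of the set. A pair gives a cannot-link with probability at most $\delta_n+\delta_{n'}$, so its expected follow-up cost is at most $2K(\delta_n+\delta_{n'})$. These counts sum to at most the budget in (6).

A pair remains misclassified only if both crowd labels are wrong. It thus contributes at most $2\delta_n\delta_{n'}\le\eta(\delta_n+\delta_{n'})$ expected errors, and all pairs together contribute at most $\eta\bar\delta N$. ∎

### A.5 Proof of Theorem 4

*Part (a).* Consider a strategy with $\mathbb E[N_E]\le\varepsilon N$. By Lemma 2, the expected number of free components with $L_C\ge L$ is at most $NJ/(L\tanh(L/2))$. Every other free component contributes at least $1/(1+e^L)$ expected errors, so there are at most $\varepsilon N(1+e^L)$ of them in expectation. The upper bound follows from $N-N_C\le F$.

For the lower bound, start a component with an unused datum, and attach unused data by one query each until $L_C\ge\ln(1/\varepsilon)$. Then start another. When the data run out, join the unfinished component, if any, to an anchor.

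Every datum then has error probability at most $\varepsilon$, and $N_C=N-F$. Before the anchor query there are at most $F+1$ free components, each with $L_C\le\ln(1/\varepsilon)+\ell_{\max}$. The equality case of Lemma 2 gives

$$NJ\le(\mathbb E[F]+1)\big(\ln(1/\varepsilon)+\ell_{\max}\big).$$

*Part (b), lower bound.* Every free component has $L_C=g_C\ell$ for an integer $g_C\ge0$. Here $|C|\ge g_C$, and $|C|\ge2$ if $g_C=0$. Put $t_g:=g\tanh(g\ell/2)$ and $a_g:=1/(1+e^{g\ell})$. For $g\ge1$,

$$1-R_g=\frac{1-2\delta}{t_g},\qquad\varepsilon_g=(1-R_g)\,g\,a_g.$$

Fix $\lambda\in[0,1]$, and let $\omega:=\sup_{g\ge1}\{\lambda(1-R_g)-\varepsilon_g\}$. Letting $g\to\infty$ shows that $\omega\ge0$. Every free component satisfies

$$\lambda-|C|\,a_C\le\frac{\omega\,t_{g_C}}{1-2\delta}.$$

For $g_C\ge1$ this follows from the definition of $\omega$. For $g_C=0$ the left side is at most $\lambda-1\le0$.

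Lemma 2 gives $\mathbb E\sum_Ct_{g_C}\le N(1-2\delta)$. Summing over components and using its other two relations,

$$\mathbb E[N_E+\lambda N_C]\ge N(\lambda-\omega)=N\inf_{g\ge1}(\varepsilon_g+\lambda R_g).\tag{10}$$

It remains to show that the polygon through the points $(R_g,\varepsilon_g)$ is convex, with slopes in $[-1,0)$. Taking $-\lambda$ to be the slope of each edge in (10) then yields $B(\varepsilon)\ge NR(\varepsilon)$.

With $z=\varepsilon_g/(1-2\delta)$, we have $1-R_g=(1-2\delta)\ell f(z)$, where

$$f(z):=\frac{1+2z}{\ln(1+1/z)},\qquad f''(z)=\frac{2f(z)-1}{\big(z(1+z)\ln(1+1/z)\big)^2}.$$

For $g\ge2$ and $\delta\le1/5$ we have $z\le1/15$. The function $f$ is increasing and $f(1/15)<1/2$, so $f$ is concave on this range. The polygon is therefore convex from $g=2$ onward.

To treat the vertex $g=2$, let $x:=\delta(1-\delta)\le4/25$. Direct calculation gives $R_1=0$, $R_2=(1+2x)/2$, $R_3=2/(3(1-x))$ and $\varepsilon_3=\delta^3/(1-x)$. Since $x\le1/6$,

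$$\frac{\varepsilon_1-\varepsilon_3}{R_3}=\frac{3x}{2}\le\frac{2x}{1+2x}=\frac{\varepsilon_1-\varepsilon_2}{R_2}<1.$$

This proves convexity at $g=2$, as well as the claim on slopes.

*Part (b), upper bound.* Let $g=2^j$, and start from single data. In round $i=0,\ldots,j-1$, pair the surviving components, all of which have $|C|=g_C=2^i$, and join each pair by one query.

If the answer agrees with the crowd labels, the union has $g_C=2^{i+1}$ and survives. Otherwise it has $g_C=0$ and is set aside. An unpaired component is also set aside. After the last round, join every set-aside component to an anchor, so that $N_C=N-F$.

Before the anchor queries, $\mathbb E\sum_Ct_{g_C}=N(1-2\delta)$ by Lemma 2. The set-aside components contribute at most $\sum_{i<j}t_{2^i}\le t_g$ to this sum. Hence

$$N(1-R_g)-1\le\mathbb E[F]\le N(1-R_g).$$

It follows that $\mathbb E[N_C]\le NR_g+1$ and $\mathbb E[N_E]=g\,a_g\,\mathbb E[F]\le N\varepsilon_g$. Randomizing between $g=1$ and $g=2$ covers $[\delta^2,\delta]$. Finally, (7) follows by comparison with $B_{\rm lab}(\varepsilon)=N(\delta-\varepsilon)/\delta$. ∎

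### A.6 Proof of Theorem 5

Let $P$ be the joint law of the label and the responses of one datum. Let $\hat P$ be the same law with the estimated $(\boldsymbol\pi,\boldsymbol\Gamma)$ and the true $\mu_m$. The $\mu_m$ do not affect (1).

Consider rules that map the responses to an order of the classes and a depth. The cost of any such rule lies in $[0,K+\lambda]$. By Thm. 2, the best rule under $P$ has expected cost $G^*/N$, and the procedure uses the best rule under $\hat P$. Given the first $N_0$ data, its excess cost on each remaining datum is therefore at most $2(K+\lambda)\mathrm{TV}(P,\hat P)$.

We next recall the standard bound for the add-one estimator. If $X\sim\mathrm{Bin}(s,\rho)$ with $\rho>0$, then $\mathbb E[1/(X+1)]\le1/((s+1)\rho)$. For $s$ samples from a pmf $f$ with counts $s_k$, let $\hat f_k=(s_k+1)/(s+K)$. Jensen's inequality gives

$$\mathbb E\,\mathrm{KL}(f\|\hat f)\le\ln\sum_kf_k^2\,\mathbb E[1/\hat f_k]\le\ln\frac{s+K}{s+1}\le\frac{K-1}{s+1}.$$

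Row $k$ of annotator $m$'s confusion matrix is estimated from $\mathrm{Bin}(N_0,\pi_k\mu_m)$ samples, and has weight $\pi_k\mu_m$ in the chain rule for $\mathrm{KL}(P\|\hat P)$. Each row therefore contributes at most $(K-1)/(N_0+1)$ in expectation, as does $\boldsymbol\pi$. Thus

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\frac{(K-1)(1+MK)}{N_0+1}\le\frac{MK^2}{N_0}.$$

The first $N_0$ data cost at most $K$ each. By the inequalities of Pinsker and Jensen, the total excess is at most

$$KN_0+NK(K+\lambda)\sqrt{2M/N_0}\le3K(K+\lambda)M^{1/3}N^{2/3}.\qquad∎$$
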